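\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,hyperref}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Obs}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\langle\lambda\rangle}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}

\title{Approximate and null controllability of coupled heat equations on a negatively curved surface}
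\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an interval, a cascade of two heat equations can be approximately controllable and still have a positive minimal null control time. We prove that this cannot happen on a closed oriented surface of negative curvature, whatever the open control region. The result covers any number of equations with the same diffusion and with smooth, time-independent couplings, those of order one being strictly triangular. The null controllable data do not depend on the time, and they form a closed subspace of finite codimension in the sections of an explicit vector bundle. For two equations, we show that this codimension can be arbitrarily large, and that approximate controllability does not imply null controllability on the round sphere or on a flat torus.
\end{abstract}

\tableofcontents

\section{Introduction}

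\subsection{Presentation of the problem}

Throughout, $M$ is a closed, connected, oriented smooth Riemannian surface, $\Delta$ is its Laplace--Beltrami operator, and $\omega\subset M$ is a non-empty open set. We study the system
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\partial_t y+\A y&=\one_\omega B(x)v,\\
y(0)&=y^0\in L^2(M)^N,
\end{aligned}\right.
\qquad \A y=-\Delta y+P(x)\cdot\nabla y+Q(x)y,
\end{equation}
with a control $v\in L^2((0,T)\times M)^m$. Here $Q$ and $B$ are smooth matrices of sizes $N\times N$ and $N\times m$, and $P$ is an $N\times N$ matrix of smooth vector fields. We always assume that the terms of order one are in cascade:
\begin{equation}\label{eq:tri}
P_{ik}=0\quad\text{for } k\ge i.
\end{equation}
Functions are complex-valued. When the coefficients and the data are real, taking real parts gives real controls.

The system is \emph{approximately controllable} at time $T$ if the states $y(T)$ reachable from $0$ are dense in $L^2(M)^N$. It is \emph{null controllable} at time $T$ if every $y^0$ can be steered to $y(T)=0$.

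\subsection{Two-component cascade case}

The model case is
\begin{equation}\label{eq:two}
\left\{\begin{aligned}
\partial_t y_1-\Delta y_1&=\one_\omega v,\\
\partial_t y_2-\Delta y_2+p(x)\cdot\nabla y_1+q(x)y_1&=0.
\end{aligned}\right.
\end{equation}
Dupouy \cite{dupouy}, building on \cite{BO,BM,duprez}, studies this system on $(0,\pi)$ with a control region that need not be an interval. Two obstructions appear there. First, a mode can be uncontrollable although the coupling acts inside $\omega$. Second, when the coupling acts outside $\omega$, there can be a positive minimal null control time although every mode is controllable. Both are described by integrals of the coupling over the connected components of the complement of $\omega$.

These components are the excursions outside $\omega$ of the only ray of the interval. On a negatively curved surface the geodesics make a great variety of excursions, and it is much harder for all the corresponding integrals to vanish. This suggests the following question: \emph{which of the two obstructions survive on such a surface, and for which couplings?}

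There is an obvious degenerate case:
\begin{equation}\label{eq:gauge}
p=2\nabla f\quad\text{and}\quad q=\Delta f\qquad\text{for some } f\in C^\infty(M)\text{ with } f=0\text{ in }\omega.
\end{equation}
Then $y_2-fy_1$ solves the free heat equation. Apart from this case, the first obstruction concerns only finitely many modes, and the second disappears.

\begin{theorem}\label{th:two}
Suppose that $M$ has negative curvature, and that $p,q$ are smooth and not of the form \eqref{eq:gauge}. There is a closed subspace $\Y\subset L^2(M)^2$ of finite codimension such that, for every $T>0$, the data of \eqref{eq:two} that can be steered to $0$ at time $T$ are exactly the elements of $\Y$. Moreover, $\Y=L^2(M)^2$ if and only if \eqref{eq:two} is approximately controllable.
\end{theorem}

The hypothesis holds whenever $(p,q)$ is not identically zero in $\omega$, which is the situation of the counter-example in \cite{dupouy}. It also holds whenever $q\not\equiv\frac12\dv p$, whatever the supports and the signs. Neither the finite defect nor the curvature assumption can be dropped.

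\begin{theorem}\label{th:sharp}
Consider \eqref{eq:two} with $p=0$.
\begin{enumerate}
\item Let $M$ have any curvature, let $\overline\omega\ne M$ and let $k\ge1$. There is a smooth real $q\not\equiv0$ for which the closure of the states reachable from $0$ has codimension at least $k$.
\item Let $M$ be the round sphere or a flat torus. There are $\omega$ and a smooth real $q$ for which the system is approximately controllable at every time and null controllable at no time.
\end{enumerate}
\end{theorem}

Hence, in constant curvature, the two notions of controllability coincide for all systems \eqref{eq:two} exactly when the genus is at least two.

\subsection{General case}

\begin{definition}
A smooth subbundle $V=(V_x)_{x\in M}$ of $M\times\C^N$ is \emph{admissible} if $\im B(x)\subset V_x$ for all $x\in\omega$, and $\A$ maps smooth sections of $V$ to sections of $V$.
\end{definition}

There is a smallest admissible subbundle (Lemma \ref{lem:V}). Solutions issued from $0$ stay in the space $L^2(M;V)$ of its square integrable sections. Our main result says that, up to finitely many modes, this is the only obstruction.

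\begin{theorem}\label{th:main}
Suppose that $M$ has negative curvature, that $P,Q,B$ are smooth and that \eqref{eq:tri} holds. Let $V$ be the smallest admissible subbundle. There is a closed subspace $\Y$ of finite codimension in $L^2(M;V)$ such that, for every $T>0$:
\begin{enumerate}
\item the states of \eqref{eq:sys} reachable from $0$ at time $T$ form a dense subspace of $\Y$;
\item a datum $y^0$ can be steered to $0$ at time $T$ if and only if $y^0\in\Y$.
\end{enumerate}
For each $\beta>1$ there is $C>0$ such that, for $T\le1$, the control in 2 can be chosen with $\|v\|\le e^{CT^{-\beta}}\|y^0\|$.
\end{theorem}

In particular, under these assumptions, approximate controllability implies null controllability at every time. When $P=0$, the bundle $V$ is the smallest \emph{constant} subspace of $\C^N$ that contains $\im B(x)$ for $x\in\omega$ and is invariant under all the matrices $Q(x)$, $x\in M$. The equality $V=\C^N$ is then a Kalman condition in which the location of the coupling plays no role.

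Section \ref{sec:tools} puts the adjoint operator in triangular form and collects the tools. Section \ref{sec:AC} finds one geodesic along which all the components are observed, and deduces the statements on approximate controllability with the help of a theorem of Dyatlov, Jin and Nonnenmacher \cite{DJN}. Section \ref{sec:NC} deals with null controllability. Earlier work is discussed at the beginning of these last two sections.

\section{Structure of the adjoint operator and main tools}\label{sec:tools}

We identify vectors and covectors through the metric. The curvature is negative except in the proofs of Theorem \ref{th:sharp}. The letter $C$ denotes constants that may change from line to line.

\subsection{Invariant subbundles and the reduced adjoint operator}

Define a connection $D$ on $M\times\C^N$ and a matrix $W$ by
\[
D_\xi y=dy(\xi)-\tfrac12(P\cdot\xi)y,\qquad W=Q-\tfrac12\dv P+\tfrac14P\cdot P,
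\]
where $(P\cdot P)_{ik}=\sum_jP_{ij}\cdot P_{jk}$. Expanding the connection Laplacian gives
\begin{equation}\label{eq:conn}
\A=-\operatorname{tr}D^2+W.
\end{equation}
For \eqref{eq:two}, the only entry of $W$ that can be non-zero is $q-\frac12\dv p$. This is the function that appears in the quantities $I_\lambda(p,q)$ of \cite{duprez,dupouy}.

A subbundle is \emph{parallel} if $D$ preserves its sections. Parallel subbundles are the same as families of subspaces invariant under parallel transport along all paths. They are therefore stable under sums and intersections, and every subset of $M\times\C^N$ generates one.

\begin{definition}
Let $V_{-1}=0$, and let $V_0$ be the parallel subbundle generated by the spaces $\im B(x)$, $x\in\omega$. For $j\ge0$, let $V_{j+1}$ be the parallel subbundle generated by $V_j+WV_j$. We set $V=\bigcup_jV_j$ and denote its rank by $n$.
\end{definition}

\begin{lemma}\label{lem:V}
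The sections of a subbundle are preserved by $\A$ if and only if the subbundle is parallel and invariant under $W$. Hence $V$ is the smallest admissible subbundle.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:conn}. Conversely, for a real function $f$,
\[
\A(fy)=f\A y-2D_{\nabla f}y-(\Delta f)y.
\]
So a subbundle preserved by $\A$ is parallel, and then it is $W$-invariant by \eqref{eq:conn}. The last assertion follows by induction on $j$.
\end{proof}

If $n=0$, Theorem \ref{th:main} reduces to backward uniqueness. We assume $n\ge1$.

\begin{lemma}\label{lem:frame}
There are a global smooth frame $s_1,\dots,s_n$ of $V$ and integers $0=\ell_1\le\dots\le\ell_n$ such that $V_j$ is spanned by the $s_i$ with $\ell_i\le j$, and $D_\xi s_k\in\operatorname{span}(s_1,\dots,s_{k-1})$.
\end{lemma}

\begin{proof}
Let $F_k\subset\C^N$ consist of the vectors whose first $N-k$ coordinates vanish. By \eqref{eq:tri}, these constant subbundles are parallel, and parallel transports are triangular matrices with diagonal entries $1$. After removal of repetitions, the subbundles $V_{j-1}+(V_j\cap F_k)$ form a parallel flag
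\[
0=E_0\subset E_1\subset\dots\subset E_n=V,\qquad\operatorname{rank}E_i=i,
\]
which contains every $V_j$. Transport along a loop acts on the line $E_i/E_{i-1}$ by one of its eigenvalues, hence trivially. So $E_i/E_{i-1}$ has a nowhere vanishing parallel section. We lift it to a smooth section $s_i$ of $E_i$.
\end{proof}

We call $\ell_i$ the \emph{level} of the index $i$. The frame identifies $L^2(M;V)$ with $H=L^2(M)^n$, with equivalent norms. Let $\A_V$ be the restriction of $\A$, written in these coordinates. We write $D=d+\Gamma$ in the frame, and keep the letters $W$ and $B$ for the new matrices. (We first replace $B$ by its orthogonal projection on $V$, which changes nothing in $\omega$.) Then:
\begin{itemize}
\item $\Gamma_{ik}=0$ unless $i<k$;
\item $W_{ik}=0$ unless $\ell_i\le\ell_k+1$;
\item for $x\in\omega$, the rows of $B(x)$ of positive level vanish.
\end{itemize}
Let $\Gamma^0$ be obtained from $\Gamma$ by keeping only the entries with $\ell_i=\ell_k$. Let $W^1$ be obtained from $W$ by keeping only those with $\ell_i=\ell_k+1$.

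The adjoint of $\A_V$ in $H$ is $-\Delta+2\Gamma^*\cdot\nabla+W^*$, plus a strictly lower triangular matrix of functions. As is done for wave systems in \cite{DLRL,CLW}, we shift the regularity by one derivative per level. Set
\[
\J=\operatorname{diag}\big((1-\Delta)^{\ell_i/2}\big),\qquad A=\J^{-1}\A_V^*\J=-\Delta+\mathcal R,\qquad\Obs z=\one_\omega B^*z.
\]
We order the indices totally by writing $i\prec k$ if $\ell_i<\ell_k$, or if $\ell_i=\ell_k$ and $i>k$.

\begin{proposition}\label{prop:A}
The operator $\mathcal R$ is a classical pseudodifferential operator of order one, with principal symbol
\[
r(x,\xi)=2\mathrm i\,\Gamma^0(\xi)^*+|\xi|\,W^1(x)^*.
\]
Unless $i\prec k$, we have $r_{ik}=0$ and $\mathcal R_{ik}$ is bounded on $L^2(M)$. The operator $A$, with domain $H^2(M)^n$, has compact resolvent, and $-A$ generates an analytic semigroup on $H$. Moreover,
\begin{equation}\label{eq:inter}
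\J^{-1}e^{-t\A_V^*}=e^{-tA}\J^{-1},\qquad\Obs\J^{-1}=\Obs.
\end{equation}
\end{proposition}

\begin{proof}
The conjugation adds $\ell_k-\ell_i$ to the order of the entry $(i,k)$. The entries coming from $\Gamma$ have $k<i$, hence $\ell_k\le\ell_i$. Those of $W^*$ have $\ell_k\le\ell_i+1$. This gives the assertions on $\mathcal R$.

The assertions on $A$ hold for any first order perturbation of $-\Delta$. Finally, the bounded operator $\J^{-1}$ intertwines the generators, and it leaves the components of level $0$ unchanged.
\end{proof}

\subsection{Useful tools}

We first recall the Fattorini--Hautus test \cite{fattorini}, in the form used in \cite{BO}. When the generalized eigenfunctions of $\A^*$ span a dense subspace, approximate controllability at any given time is equivalent to
\begin{equation}\label{eq:FH}
\big(\lambda\in\C,\quad\A^*u=\lambda u\text{ in }M,\quad B^*u=0\text{ in }\omega\big)\ \Longrightarrow\ u=0.
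\end{equation}

Let $\Op_h$ be a semiclassical quantization on $M$ (see \cite{zworski}). The following estimate is the deep ingredient of this work.

\begin{theorem}[{\cite[Theorem 2]{DJN}}]\label{th:DJN}
Let $a\in C_c^\infty(T^*M)$ with $a|_{S^*M}\not\equiv0$. There are $C,h_0>0$ such that, for $0<h<h_0$ and $u\in H^2(M)$,
\[
\|u\|\le C\|\Op_h(a)u\|+\frac{C\log(1/h)}{h}\|(-h^2\Delta-1)u\|.
\]
\end{theorem}

Let $X$ be the Hamiltonian vector field of $|\xi|^2/2$. Its flow $\varphi_t$ is the geodesic flow, and $x_t(\rho)$ denotes the base point of $\varphi_t(\rho)$. We use three classical facts about this flow on $S^*M$ in negative curvature.
\begin{itemize}
\item It has a dense orbit.
\item The probability measures carried by single closed orbits are weakly dense among the invariant probability measures \cite{sigmund}.
\item A smooth function on $M$ whose integral over every closed geodesic vanishes is zero. A smooth one-form with this property is exact \cite{GK,CS}.
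\end{itemize}

\begin{lemma}\label{lem:X}
Let $O\subset S^*M$ be a non-empty open invariant set, and let $f\in C^\infty(O)$. Suppose that $Xf=a(x)+b_x(\xi)$ in $O$, where the function $a$ and the one-form $b$ are smooth on $M$. Then there is $F\in C^\infty(M)$ such that $f(x,\xi)=F(x)$ in $O$.
\end{lemma}

\begin{proof}
A closed orbit that meets $O$ lies in $O$, so $a+b$ has integral zero over it. Let $\mu$ be an invariant probability measure, $\mu_L$ the normalized Liouville measure, and $0<\varepsilon<1$. The measure $(1-\varepsilon)\mu+\varepsilon\mu_L$ is a weak limit of closed orbit measures. Since it charges $O$, these orbits eventually meet $O$, so it annihilates $a+b$. Letting $\varepsilon\to0$, we get $\int(a+b)\,d\mu=0$.

Thus $a+b$ has integral zero over every closed geodesic. Reversing the geodesic shows that this holds for $a$ and $b$ separately. Hence $a=0$ and $b=dF$. The function $f-F$ is continuous and invariant in $O$, and $O$ contains a dense orbit. So $f-F$ is a constant, which we add to $F$.
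\end{proof}

\section{Approximate controllability}\label{sec:AC}

\subsection{Existing results}

On an interval, \eqref{eq:FH} is turned into explicit integral conditions in \cite{BO,duprez,dupouy}. When the coupling acts outside $\omega$, there is one condition for each eigenvalue. In any dimension, a non-zero coupling of order zero and of constant sign gives approximate controllability for two equations in cascade; see \cite{KdT}. For terms of order one acting in $\omega$, Duprez and Lissy \cite{DL} give a sufficient condition, as well as examples where controllability fails.

For systems of wave equations, Cui, Laurent and Wang \cite{CLW}, extending \cite{DLRL}, show that high frequency observability is equivalent to the controllability of an ordinary differential system along \emph{every} geodesic. We use the same kind of differential system. Here \emph{one} geodesic is enough, and we prove that such a geodesic always exists after restriction to $V$.

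\subsection{Back to our system}

\subsubsection{An observing geodesic}

On $T^*M\setminus0$, set
\[
\Theta(x,\xi)=-\tfrac{\mathrm i}2\,r(x,\xi)=\Gamma^0(\xi)^*-\tfrac{\mathrm i}2|\xi|\,W^1(x)^*.
\]
Let $G(t,\rho)$ be the matrix solving $\partial_tG=\Theta(\varphi_t\rho)G$ with $G(0,\rho)=I$. For $\rho\in S^*M$, define
\[
\U(\rho)=\big\{u\in\C^n:\ B(x_t(\rho))^*G(t,\rho)u=0\text{ for all }t\in\R\text{ such that }x_t(\rho)\in\omega\big\}.
\]
For example, take \eqref{eq:two} with $p=0$ and $q\not\equiv0$. Then $\U(\rho)=0$ means that $q$ has a non-zero integral between two visits of the geodesic to $\omega$.

\begin{proposition}\label{prop:geo}
There exists $\rho_0\in S^*M$ such that $\U(\rho_0)=0$.
\end{proposition}

\begin{proof}
Let $\nu$ be the minimum of $\dim\U$, and let $O$ be the set where it is attained. Since $G(t,\rho)\U(\rho)=\U(\varphi_t\rho)$, the set $O$ is invariant.

At a point of $O$, finitely many times $t$ suffice to define $\U$. For nearby $\rho$, these times still satisfy $x_t(\rho)\in\omega$. The corresponding equations define a space of dimension at most $\nu$ that contains $\U(\rho)$, and is therefore equal to it. So $O$ is open and $\U$ is a smooth subbundle over $O$. Suppose that $\nu\ge1$.

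\emph{Step 1: $\U$ depends only on the base point.}
The transport $\bigwedge^\nu G$ on $\bigwedge^\nu\C^n$ is generated by the matrix $\Theta'$ through which $\Theta$ acts as a derivation. On $S^*M$, each entry of $\Theta'$ is the sum of a function of $x$ and a one-form. Since $\Theta$ is strictly upper triangular for $\prec$, the matrix $\Theta'$ is strictly upper triangular once the wedge products of basis vectors are ordered by the sum of the positions of their factors.

Let $s$ be the largest index such that the $s$-th coordinate is non-zero on the line $\bigwedge^\nu\U(\rho)$ for some $\rho\in O$. Let $O'$ be the open set of such $\rho$. For $\rho\in O'$, let $\eta(\rho)$ be the generator of this line with $\eta_s=1$. The transport preserves the $s$-th coordinate of any vector whose later coordinates vanish. Hence $O'$ is invariant, thus dense, and
\[
X\eta_i=\sum_{k>i}\Theta'_{ik}\eta_k\quad\text{in }O'.
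\]
The coordinates $\eta_k$ with $k\ge s$ are constant. If all the $\eta_k$ with $k>i$ are restrictions of smooth functions on $M$, then so is $\eta_i$, by Lemma \ref{lem:X}. By downward induction, $\eta$ comes from a smooth map $M\to\bigwedge^\nu\C^n$ with $\eta_s=1$.

This map is decomposable on a dense set, hence everywhere. It therefore defines a smooth subbundle $U$ of $M\times\C^n$, of rank $\nu$, with $U_x=\U(x,\xi)$ in $O'$. By density,
\[
G(t,\rho)U_{x_0(\rho)}=U_{x_t(\rho)}\quad\text{for all }\rho\in S^*M,\qquad B(x)^*U_x=0\quad\text{for all }x\in\omega.
\]

\emph{Step 2: contradiction.}
Let $Z=U^\perp$, so that $\im B(x)\subset Z_x$ for $x\in\omega$. Take a section $y$ of $Z$, a point $\rho=(x,\xi)\in S^*M$ and $u\in U_x$. Differentiating $\langle y(x_t(\rho)),G(t,\rho)u\rangle=0$ at $t=0$ gives
\[
dy(\xi)+\Gamma^0(\xi)y+\tfrac{\mathrm i}2W^1y\in Z_x.
\]
The same holds with $-\xi$. So $Z$ is parallel for $d+\Gamma^0$ and invariant under $W^1$.

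The block of coordinates of level $j$, with the connection $d+\Gamma^0$, is the quotient $V_j/V_{j-1}$ with the connection induced by $D$. The matrix $W^1$ represents the maps $V_j/V_{j-1}\to V_{j+1}/V_j$ induced by $W$.

The intersection of $Z$ with the block of level $0$ is a parallel subbundle of $V_0$ containing $\im B$ over $\omega$, so it is all of $V_0$. Suppose that $Z$ contains the block of level $j$. Its intersection with the next block is a parallel subbundle of $V_{j+1}/V_j$, whose preimage in $V_{j+1}$ is parallel and contains $V_j+WV_j$. This preimage is thus $V_{j+1}$. By induction $Z_x=\C^n$, which contradicts $\nu\ge1$.
\end{proof}

\subsubsection{A necessary and sufficient condition}

The next estimate is a quantitative form of \eqref{eq:FH} for large $|\lambda|$.

\begin{proposition}\label{prop:res}
Let $0<\varepsilon<1/2$. There are $C,R>0$ such that, for all $\lambda\in\C$ with $|\lambda|\ge R$ and all $z\in H^2(M)^n$,
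\begin{equation}\label{eq:res}
\|z\|\le C|\lambda|^{\varepsilon/2}\left(\|\Obs z\|+\frac{\|(A-\lambda)z\|}{|\lambda|^{1/2}+|\operatorname{Im}\lambda|}\right).
\end{equation}
\end{proposition}

\begin{proof}
Put $\tau=|\lambda|^{1/2}$, $h=1/\tau$ and $L_h=-h^2\Delta-1$. Set
\[
F=h(A-\tau^2)z,\qquad E=\|\Obs z\|+\|F\|+h\|z\|,\qquad m_i=\|z_i\|+h\|\nabla z_i\|.
\]
Then
\begin{equation}\label{eq:Lh}
h^{-1}L_hz=F-h\mathcal Rz.
\end{equation}

\emph{Step 1: estimate near $\rho_0$.}
By Proposition \ref{prop:geo}, there are finitely many times $t_j$, with $x_{t_j}(\rho_0)\in\omega$, such that the matrices $B(x_{t_j}(\rho_0))^*G(t_j,\rho_0)$ have trivial common kernel. Choose $\chi\in C_c^\infty(T^*\omega\setminus0)$ equal to $1$ at the points $\varphi_{t_j}(\rho_0)$, and set
\[
b_t(\rho)=\chi(\varphi_t\rho)\,B(x_t(\rho))^*G(t,\rho),\qquad w(t)=\Op_h(b_t)z.
\]
From $b_{t+s}(\rho)=b_t(\varphi_s\rho)G(s,\rho)$ we get $\partial_tb_t=Xb_t+b_t\Theta$. The symbols $b_t$ have compact support away from the zero section. So the symbolic calculus gives, in operator norm on $L^2$ and uniformly for bounded $t$,
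\[
\frac{\mathrm i}{2h}[L_h,\Op_h(b_t)]=\Op_h(Xb_t)+O(h),\qquad\Op_h(b_t)\,h\mathcal R=\Op_h(b_tr)+O(h).
\]
Together with \eqref{eq:Lh} and $\Theta=-\mathrm ir/2$, this yields
\[
\Big\|w'(t)-\frac{\mathrm i}{2h}L_hw(t)\Big\|\le C(\|F\|+h\|z\|).
\]
Also $\|w(0)\|\le C(\|\Obs z\|+h\|z\|)$, because $\chi$ is supported over $\omega$. Since $L_h$ is selfadjoint, Duhamel's formula gives $\|w(t_j)\|\le CE$.

The matrix $S=\sum_jb_{t_j}^*b_{t_j}$ is invertible near $\rho_0$. Take a scalar cut-off $a$ supported there, with $a(\rho_0)=1$. Since $aI=\sum_j(aS^{-1}b_{t_j}^*)b_{t_j}$, we obtain
\begin{equation}\label{eq:micro}
\|\Op_h(a)z\|\le CE.
\end{equation}

\emph{Step 2: real spectral parameter.}
By \eqref{eq:Lh} and Proposition \ref{prop:A},
\[
h^{-1}\|L_hz_i\|\le C\Big(E+\sum_{k\succ i}m_k\Big).
\]
An integration by parts gives $m_i\le C(\|z_i\|+\|L_hz_i\|)$. We apply Theorem \ref{th:DJN} to $z_i$ and use \eqref{eq:micro}:
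\[
m_i\le C\log\tau\,\Big(E+\sum_{k\succ i}m_k\Big).
\]
Downward induction for $\prec$ gives $\|z\|\le C(\log\tau)^nE$. For large $\tau$ the term $h\|z\|$ is absorbed, so
\begin{equation}\label{eq:real}
\|z\|\le C(\log\tau)^n\big(\|\Obs z\|+\tau^{-1}\|(A-\tau^2)z\|\big).
\end{equation}

\emph{Step 3: complex spectral parameter.}
Let $\theta=\varepsilon/n$ and $d_\lambda=\dist(\lambda,[0,\infty))$. Note that $|\operatorname{Im}\lambda|\le d_\lambda\le\tau^2$ and $|\lambda-\tau^2|\le2d_\lambda$.

Suppose first that $d_\lambda\le\tau^{1-\theta}$. Replacing $A-\tau^2$ by $A-\lambda$ in \eqref{eq:real} costs $C(\log\tau)^n\tau^{-\theta}\|z\|$, which is absorbed. This gives \eqref{eq:res}.

Suppose now that $d_\lambda\ge\tau^{1-\theta}$, and let $f_i=(-\Delta-\lambda)z_i$. Then $\|z_i\|\le\|f_i\|/d_\lambda$, and
\[
\|\nabla z_i\|^2\le\tau^2\|z_i\|^2+\|f_i\|\|z_i\|\le2\tau^2\|f_i\|^2/d_\lambda^2.
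\]
Hence
\[
m_i\le\frac C{d_\lambda}\|f_i\|\le\frac C{d_\lambda}\big(\|(A-\lambda)z\|+\|z\|\big)+C\tau^\theta\sum_{k\succ i}m_k.
\]
By induction, and because $1/d_\lambda\le2\tau^\theta/(\tau+d_\lambda)$,
\[
\|z\|\le\frac{C\tau^{\varepsilon}}{\tau+d_\lambda}\big(\|(A-\lambda)z\|+\|z\|\big).
\]
The last term is absorbed, and \eqref{eq:res} follows again.
\end{proof}

\begin{definition}
The unobservable space is $\N=\{z\in H:\ \Obs e^{-tA}z=0\text{ for all }t\ge0\}$.
\end{definition}

\begin{lemma}\label{lem:N}
The space $\N$ is finite-dimensional, is invariant under $A$, and consists of smooth functions.
\end{lemma}

\begin{proof}
The space $\N$ is closed and invariant under the semigroup. The part $A_\N$ of $A$ in $\N$ has compact resolvent, so its spectrum consists of eigenvalues. By \eqref{eq:res}, the resolvent $(A_\N-\lambda)^{-1}$ exists for $|\lambda|\ge R$ and tends to $0$ at infinity. Its Laurent series therefore contains only negative powers of $\lambda$.

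It follows that the compact operators $-\lambda(A_\N-\lambda)^{-1}$ converge in norm as $\lambda\to-\infty$. They converge strongly to the identity of $\N$, which is thus compact. So $\dim\N<\infty$. Then $A_\N$ is defined on all of $\N$, and $\N\subset\bigcap_k\mathcal D(A^k)=C^\infty(M)^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, point 1]
Let $\Y$ be the orthogonal complement of $\J\N$ in $H$, regarded as a subspace of $L^2(M;V)$. It has finite codimension there.

The states reachable from $0$ at time $T$ lie in $L^2(M;V)\simeq H$. An element $w\in H$ is orthogonal to all of them if and only if $\Obs e^{-t\A_V^*}w=0$ for $0<t<T$. By analyticity and \eqref{eq:inter}, this means that $\J^{-1}w\in\N$. So the closure of the reachable states is $\Y$.
\end{proof}

\begin{corollary}\label{cor:AC}
Under the assumptions of Theorem \ref{th:main}, system \eqref{eq:sys} is approximately controllable if and only if $n=N$ and \eqref{eq:FH} holds. When $n=N$, the eigenfunctions that violate \eqref{eq:FH} span a finite-dimensional space.
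\end{corollary}

\begin{proof}
The condition $n=N$ is necessary by point 1. If it holds, the unobservable space of $\A^*$ is $\Y^\perp$, which is finite-dimensional and invariant. It contains all the eigenfunctions that violate \eqref{eq:FH}, and it contains one of them as soon as it is non-zero.
\end{proof}

\begin{example}\label{ex:two}
Let us compute $V$ in some cases, in the original coordinates.
\begin{itemize}
\item For \eqref{eq:two}, we have $n<2$ exactly when there is an admissible line bundle. Parallel transport preserves the first coordinate, so such a bundle is spanned by a section $(1,f)$ with $f=0$ in $\omega$. It is parallel if and only if $p=2\nabla f$. It is $W$-invariant if and only if $q=\frac12\dv p$. Hence $n=2$ exactly when \eqref{eq:gauge} fails.
\item If $P=0$, the parallel subbundles are the constant subspaces. This gives the Kalman condition stated in the introduction.
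\item Take $P=0$, $Q=\operatorname{diag}(q_1,q_2)$ with real $q_1\not\equiv q_2$, and $B=(1,1)^{T}$. Then $n=2$. So there are only finitely many $\lambda$ for which $-\Delta+q_1$ and $-\Delta+q_2$ have $\lambda$-eigenfunctions that agree in $\omega$.
\end{itemize}
\end{example}

\subsubsection{Particular cases}

The counter-example of \cite{dupouy} has a simple analogue here. Let $\phi$ be a real non-constant eigenfunction of $-\Delta$, let $p$ be $\nabla\phi$ rotated by a right angle, and let $q=0$. Then $\dv(p\phi)=0$, so $(0,\phi)$ violates \eqref{eq:FH}, even when $\omega=M$. We now hide as many modes as we wish.

\begin{proof}[Proof of Theorem \ref{th:sharp}, point 1]
Let $\phi_1,\dots,\phi_k$ be independent real eigenfunctions of $-\Delta$, with eigenvalues $\lambda_j$. Choose a coordinate disc outside $\overline\omega$ in which none of them vanishes, and set $T_j=\phi_j^{-1}(\Delta+\lambda_j)$ there. We look for real operators
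\[
S_j=\sum_{|\alpha|\le s}\partial^\alpha\circ c_{j\alpha}\qquad\text{such that}\qquad T_1S_1=\dots=T_kS_k.
\]
We use the classical dimension count behind Ore's condition. Write $T_j\partial^\alpha=\sum_{|\gamma|\le s+2}\partial^\gamma\circ t_{j\alpha\gamma}$. It is enough that $\sum_\alpha t_{j\alpha\gamma}c_{j\alpha}$ be independent of $j$ for every $\gamma$. At each point this is a homogeneous linear system of $(k-1)\binom{s+4}2$ equations in $k\binom{s+2}2$ unknowns. For large $s$ it is underdetermined. It then has a smooth non-zero solution in a smaller disc where its rank is constant.

Choose a real test function $\chi$ in that disc such that the functions $\psi_j=S_j\chi$ are not all zero. The function $q=T_j\psi_j$ does not depend on $j$. It is non-zero, since an eigenfunction cannot vanish in $\omega$. Finally $(-\Delta-\lambda_j)\psi_j+q\phi_j=0$. So the pairs $(\psi_j,\phi_j)$ are $k$ independent eigenfunctions of $\A^*$ whose first component vanishes in $\omega$. They are orthogonal to all the states reachable from $0$.
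\end{proof}

\section{Null controllability}\label{sec:NC}

\subsection{Known results}

For constant couplings of order zero, null controllability is characterized by a Kalman condition \cite{AKBDG}. For variable couplings on an interval, Ammar Khodja, Benabdallah, Gonz\'alez-Burgos and de Teresa \cite{AKBGT} found that the minimal time can take any value in $[0,\infty]$. Further formulas for this time are given in \cite{duprez,BM,dupouy}.

In higher dimension, apart from product geometries, the results we know of for couplings supported away from $\omega$ are obtained from the wave equation \cite{AB,ABL,DLRL,CLW}. They require every geodesic to meet both $\omega$ and the coupling region. Theorem \ref{th:main} has no such requirement.

Duyckaerts and Miller \cite{DM} showed, for selfadjoint generators, that resolvent estimates of the type \eqref{eq:real} give null controllability at every time. Our operator $A$ is not normal in general, so we prove the version we need. Its proof adapts ideas from Skoda's division theorem \cite{skoda} and from \cite{BC}, and it ends with Miller's telescoping argument \cite{miller}. For the abstract theory of null controllability up to a finite-dimensional space, see \cite{olive}.

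\subsection{Resolvent method with coupling terms of order one}

We write $\lam=(1+|\lambda|^2)^{1/2}$. Integrals over $\C$ are taken with respect to area.

\begin{lemma}\label{lem:obs}
Let $-A$ generate an analytic semigroup on a separable complex Hilbert space, and let $\Obs$ be a bounded operator into another Hilbert space. Suppose that
\begin{equation}\label{eq:H}
\|z\|\le K\lam\|\Obs z\|+\delta(\lambda)\|(A-\lambda)z\|\qquad\text{for all }\lambda\in\C,\ z\in\mathcal D(A),
\end{equation}
where $\delta$ is smooth, positive and bounded, and $\delta(\bar\lambda)=\delta(\lambda)$. Suppose also that, for some $\varrho\in(0,1)$,
\[
\int_{|\lambda|\le R}\delta^2\le KR^\varrho\qquad\text{for all }R\ge1.
\]
Let $\varrho<\sigma<1$ and $\beta=\sigma/(1-\sigma)$. Then, for $0<T\le1$ and all $z$,
\[
\|e^{-TA}z\|^2\le e^{CT^{-\beta}}\int_0^T\|\Obs e^{-tA}z\|^2\,dt.
\]
\end{lemma}

\begin{proof}
We use H\"ormander's estimate \cite[Lemma 4.4.1]{hormander} in the following form. Let $\Psi$ be smooth and real on $\C$, with $\partial\bar\partial\Psi$ positive and bounded. If a smooth function $g\in L^2(e^{-\Psi})$ is orthogonal to the entire functions of that space, then
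\begin{equation}\label{eq:horm}
\int|g|^2e^{-\Psi}\le2\int\frac{|\bar\partial g|^2}{\partial\bar\partial\Psi}\,e^{-\Psi}.
\end{equation}

\emph{Step 1: a weight.}
Let
\[
\Phi_0(\lambda)=\int_{\zeta\in\C}\delta(\zeta)^2\log\frac{|\lambda-\zeta|}{\langle\zeta\rangle}.
\]
For $|\zeta|\ge2\lam$ the logarithm is $O(\lam/|\zeta|)$, and a dyadic decomposition bounds this part of the integral by $C\lam^\varrho$. The disc $|\zeta-\lambda|\le1$ contributes $O(\log(2+|\lambda|))$. Elsewhere the logarithm is $O(\log(2+|\lambda|))$. Hence $|\Phi_0|\le C\lam^\sigma$. Moreover $\partial\bar\partial\Phi_0=\frac\pi2\delta^2$, so $\Phi_0$ is smooth.

Set $\Phi=\frac{16}\pi\Phi_0+c\lam^\sigma$ and $\kappa=\partial\bar\partial\Phi$. Since $\partial\bar\partial\lam^\sigma\ge\frac{\sigma^2}4\lam^{\sigma-2}$, we can fix $c$ so large that
\begin{equation}\label{eq:weight}
\lam^\sigma\le\Phi\le C\lam^\sigma,\qquad8\delta^2+18\lam^{-2}\le\kappa\le C.
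\end{equation}
Let $\mathcal F$ be the Hilbert space of entire functions in $L^2(e^{-\Phi})$. Define $e_k\in\mathcal F$ by $\langle f,e_k\rangle=f^{(k)}(0)/k!$ for all $f\in\mathcal F$, and put $e_{-1}=0$. The $e_k$ span a dense subspace of $\mathcal F$.

\emph{Step 2: properties of the $e_k$.}
We claim that
\begin{equation}\label{eq:ek}
\Big(\int\lam^4|e_k|^2e^{-\Phi}\Big)^{1/2}\le C^{k+1}(k!)^{-1/\sigma}.
\end{equation}
For $0<\eta<1$, consider the bounded function $\psi=2\log\frac{1+|\lambda|^2}{1+\eta|\lambda|^2}$. It satisfies
\[
|\bar\partial\psi|^2\le4\lam^{-2},\qquad\partial\bar\partial\psi\ge-2\lam^{-2}.
\]
Let $g_k\in\mathcal F$ represent the $k$-th Taylor coefficient for the scalar product of $L^2(e^{-\Phi-\psi})$, whose norm we denote by $\|\cdot\|_\psi$. For this product, $e^\psi e_k-g_k$ is orthogonal to $\mathcal F$. Pythagoras' theorem and \eqref{eq:horm} with $\Psi=\Phi+\psi$ give
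\[
\|e^\psi e_k\|_\psi^2\le\|g_k\|_\psi^2+2\int\frac{|\bar\partial\psi|^2}{\kappa+\partial\bar\partial\psi}|e_k|^2e^{\psi-\Phi}\le\|g_k\|_\psi^2+\tfrac12\|e^\psi e_k\|_\psi^2.
\]
So $\int|e_k|^2e^{\psi-\Phi}\le2\|g_k\|_\psi^2$.

The mean value inequality gives $|f(\lambda)|\le Ce^{C\lam^\sigma}\|f\|_\psi$ for $f\in\mathcal F$, uniformly in $\eta$. Cauchy's inequality on the circle of radius $(k+1)^{1/\sigma}$ then gives $\|g_k\|_\psi\le C^{k+1}(k!)^{-1/\sigma}$. Letting $\eta\to0$ proves \eqref{eq:ek}.

In particular $\lambda e_j\in\mathcal F$, and $\langle e_j,\bar\lambda e_k\rangle=\langle\lambda e_j,e_k\rangle=\langle e_j,e_{k-1}\rangle$ for all $j$. By density,
\begin{equation}\label{eq:perp}
e_{k-1}-\bar\lambda e_k\perp\mathcal F\quad\text{in }L^2(e^{-\Phi}).
\end{equation}

\emph{Step 3: an estimate for analytic vectors.}
Let $z$ satisfy $\|A^kz\|\le C_z^{k+1}k!$ for all $k$, and set
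\[
u(\lambda)=\sum_{k\ge0}e_k(\lambda)A^kz.
\]
By \eqref{eq:ek}, the series converges absolutely in $L^2(\lam^4e^{-\Phi};\mathcal D(A))$, and its sum is entire. We have
\[
(A-\bar\lambda)u=\sum_{k\ge0}(e_{k-1}-\bar\lambda e_k)A^kz,\qquad\bar\partial\big((A-\bar\lambda)u\big)=-u.
\]
By \eqref{eq:perp}, we may apply \eqref{eq:horm} to each coordinate of $(A-\bar\lambda)u$ in an orthonormal basis:
\[
\int\|(A-\bar\lambda)u\|^2e^{-\Phi}\le2I,\qquad\text{where }I=\int\kappa^{-1}\|u\|^2e^{-\Phi}<\infty.
\]
On the other hand, \eqref{eq:H} at $\bar\lambda$ and \eqref{eq:weight} give, at every point,
\[
\kappa^{-1}\|u\|^2\le K^2\lam^4\|\Obs u\|^2+\tfrac14\|(A-\bar\lambda)u\|^2.
\]
Hence $I\le2K^2\int\lam^4\|\Obs u\|^2e^{-\Phi}$.

Since $1\in\mathcal F$, the integral $\int e_ke^{-\Phi}$ equals $1$ for $k=0$ and $0$ otherwise. So $z=\int ue^{-\Phi}$, and $\|z\|^2\le CI$ by the Cauchy--Schwarz inequality. Using \eqref{eq:ek} once more, we get
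\begin{equation}\label{eq:flat}
\|z\|\le\sum_{k\ge0}C^{k+1}(k!)^{-1/\sigma}\|\Obs A^kz\|.
\end{equation}

\emph{Step 4: interpolation in time.}
Now let $z$ be arbitrary and $0<t\le1$. Put $\mathcal O_t^2=\int_0^t\|\Obs e^{-sA}z\|^2ds$. Fix $\alpha\in(0,1/2)$, independent of $t$, such that the semigroup is holomorphic and uniformly bounded on the discs of centre $t$ and radius $2\alpha t$. The function
\[
Y(\zeta)=\int_0^\zeta\Obs e^{-t(1+\alpha s)A}z\,ds
\]
is bounded by $C\|z\|$ for $|\zeta|\le2$, and by $(\alpha t)^{-1/2}\mathcal O_t$ on $[-1,0]$. The two-constants theorem gives an absolute $\vartheta\in(0,1)$ such that
\[
\sup_{|\zeta|\le1}\|Y(\zeta)\|\le C\|z\|^{1-\vartheta}(t^{-1/2}\mathcal O_t)^\vartheta.
\]
We have $Y^{(k+1)}(0)=(-\alpha t)^k\Obs A^ke^{-tA}z$. We insert Cauchy's inequalities in \eqref{eq:flat}, applied to the analytic vector $e^{-tA}z$. Since $1/\sigma-1=1/\beta$ and $\sum_kx^k(k!)^{-1/\beta}\le Ce^{Cx^\beta}$ for $x>0$, we obtain
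\[
\|e^{-tA}z\|\le e^{Ct^{-\beta}}\|z\|^{1-\vartheta}\mathcal O_t^\vartheta.
\]

\emph{Step 5: telescoping.}
By Young's inequality there is $L>0$ such that
\[
\|e^{-tA}z\|^2\le e^{-t^{-\beta}}\|z\|^2+e^{Lt^{-\beta}}\mathcal O_t^2.
\]
With $\mu(t)=e^{-Lt^{-\beta}}$ and $\gamma=(L/(L+1))^{1/\beta}$, this reads
\[
\mu(t)\|e^{-tA}z\|^2-\mu(\gamma t)\|z\|^2\le\mathcal O_t^2.
\]
Apply it to $e^{-\gamma^{j+1}TA}z$ with $t=(1-\gamma)\gamma^jT$, and sum over $j\ge0$. We get $\mu((1-\gamma)T)\|e^{-TA}z\|^2\le\mathcal O_T^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, point 2 and the cost]
We prove the two implications in turn.
\begin{itemize}
\item \emph{Every $y^0\in\Y$ can be steered to $0$.} It is enough to treat $T\le1$. By Lemma \ref{lem:N}, $A$ and $\Obs$ induce operators $\hat A$ and $\hat\Obs$ on $H/\N$. The operator $\hat A$ has domain $\mathcal D(A)/\N$ and compact resolvent, and its semigroup is analytic.

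Estimate \eqref{eq:res} passes to the quotient. Indeed, for $|\lambda|\ge R$ the map $A-\lambda$ is bijective on $\N$. So each class in $\mathcal D(\hat A)$ has a representative $z$ with $(A-\lambda)z\perp\N$, to which we apply \eqref{eq:res}.

For $|\lambda|\le R$ we have $\|\hat z\|\le C(\|\hat\Obs\hat z\|+\|(\hat A-\lambda)\hat z\|)$. Otherwise, compactness would give an eigenvector $\hat z\ne0$ of $\hat A$ with $\hat\Obs\hat z=0$. Then $\hat\Obs e^{-t\hat A}\hat z=0$ for all $t$, which contradicts the definition of $\N$.

Thus $(\hat A,\hat\Obs)$ satisfies \eqref{eq:H} with
\[
\delta(\lambda)^2=\frac{C\lam^\varepsilon}{\lam+|\operatorname{Im}\lambda|^2}.
\]
For $R'\ge1$,
\[
\int_{|\lambda|\le R'}\delta^2\le C(R')^\varepsilon\int_{-R'}^{R'}\int_\R\frac{db\,da}{\langle a\rangle+b^2}\le C(R')^{1/2+\varepsilon}.
\]
As $\varepsilon$ is arbitrarily small, Lemma \ref{lem:obs} gives, for every $\beta>1$,
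\begin{equation}\label{eq:obsN}
\dist(e^{-TA/2}z,\N)^2\le e^{CT^{-\beta}}\int_0^{T/2}\|\Obs e^{-tA}z\|^2dt.
\end{equation}

Take $v=0$ on $(0,T/2)$. The state $y^1=y(T/2)$ belongs to $\Y$ and is smooth, so $\J y^1\perp\N$. Parabolic smoothing gives $\|\J y^1\|\le CT^{-n}\|y^0\|$. For all $w\in H$, \eqref{eq:inter} and \eqref{eq:obsN} yield
\begin{align*}
|\langle y^1,e^{-T\A_V^*/2}w\rangle|&=|\langle\J y^1,e^{-TA/2}\J^{-1}w\rangle|\\
&\le e^{CT^{-\beta}}\|y^0\|\Big(\int_0^{T/2}\|\Obs e^{-t\A_V^*}w\|^2dt\Big)^{1/2}.
\end{align*}
By the Hahn--Banach theorem, there is a control of norm at most $e^{CT^{-\beta}}\|y^0\|$ that steers $y^1$ to $0$ in time $T/2$.

\item \emph{No other datum can.} If $y^0\in L^2(M)^N$ can be steered to $0$ at time $T$, then $e^{-T\A}y^0$ is reachable from $0$, so it belongs to $\Y$. The space $\Y$ is closed and invariant under the semigroup. Hence $e^{-t\A}y^0\in\Y$ for $t\ge T$, and then for all $t>0$ by analyticity. Letting $t\to0$ gives $y^0\in\Y$.\qedhere
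\end{itemize}
\end{proof}

Theorem \ref{th:two} follows from Theorem \ref{th:main} and the first item of Example \ref{ex:two}.

\begin{remark}
Theorem \ref{th:two} also holds with Dirichlet conditions on a compact connected oriented hyperbolic surface with geodesic boundary, provided that $p$ and $q$ vanish near the boundary. Indeed, extend $p$, $q$ and $\omega$ symmetrically to the double. Dirichlet trajectories are then the odd trajectories, and the odd part of any trajectory is driven by the odd part of its control. So both points of Theorem \ref{th:main} hold with the space of odd elements of $\Y$.
\end{remark}

\subsection{The sphere and the flat tori}

In this part $p=0$. We say that $q$ is \emph{bad at} an eigenvalue $\lambda$ of $-\Delta$ if there is a pair $(\psi,\phi)\ne0$ such that
\begin{equation}\label{eq:bad}
(\Delta+\lambda)\phi=0,\qquad(\Delta+\lambda)\psi=q\phi,\qquad\psi=0\text{ in }\omega.
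\end{equation}
By unique continuation, such a pair has $\phi\ne0$. We say that $q$ is \emph{bad} if it is bad at some $\lambda$. For real $q$, this means that \eqref{eq:FH} fails.

\begin{lemma}\label{lem:baire}
Let $\mathcal Q$ be a closed subspace of $C^\infty(M;\R)$. Suppose that:
\begin{enumerate}
\item[(a)] for each eigenvalue $\lambda$, some $q\in\mathcal Q$ is not bad at $\lambda$;
\item[(b)] the bad elements are dense in $\mathcal Q$.
\end{enumerate}
Then, for a residual set of $q\in\mathcal Q$, system \eqref{eq:two} is approximately controllable at every time and null controllable at no time.
\end{lemma}

\begin{proof}
Let $\Pi_\lambda$ be the orthogonal projection on the eigenspace $E_\lambda$. Let $R_\lambda$ be the inverse of $\Delta+\lambda$ on $E_\lambda^\perp$, extended by $0$ on $E_\lambda$. Then $q$ is not bad at $\lambda$ if and only if the map
\[
E_\lambda\times E_\lambda\ni(\tilde\phi,\phi)\longmapsto\Big(\Pi_\lambda(q\phi),\ \big(\tilde\phi+R_\lambda(q\phi)\big)|_\omega\Big)
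\]
is injective. Its Gram determinant is a continuous polynomial in $q$, and it is not identically zero by (a). So it is non-zero on a dense open set, and \eqref{eq:FH} holds on a residual set. The generalized eigenfunctions $(\phi,0)$ and $(R_\lambda(q\phi),\phi)$, with $\phi\in E_\lambda$, span a dense subspace. The Fattorini--Hautus test therefore gives approximate controllability on this residual set.

For integers $j,k\ge1$, consider the set of $q\in\mathcal Q$ such that
\[
\|e^{-j\A^*}w\|^2\le k\int_0^j\|\one_\omega B^*e^{-t\A^*}w\|^2dt\qquad\text{for all }w.
\]
It is closed and contains no bad element, so it is nowhere dense by (b). Every $q$ that gives null controllability at some time belongs to one of these sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}, point 2]
By Baire's theorem, it suffices to check (a) and (b) for a suitable choice of $\omega$ and $\mathcal Q$.
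\begin{itemize}
\item \emph{The sphere.} After scaling, the radius is $1$. Let $\theta\in[0,\pi]$ be the polar angle and $\vartheta$ the longitude. Take $\omega=\{\theta>\pi/2\}$, and let $\mathcal Q$ consist of the smooth real functions of $\theta$ supported in $[\pi/6,\pi/3]$. Since \eqref{eq:bad} implies $\int q|\phi|^2=0$, a non-zero $q\ge0$ is never bad. This gives (a).

Let $\phi=e^{\mathrm ik\vartheta}\sin^k\theta$ and $\lambda=k(k+1)$. Suppose that $\int q\sin^{2k+1}\theta\,d\theta=0$. Solve
\[
(g'\sin^{2k+1}\theta)'=q\sin^{2k+1}\theta,\qquad g=0\text{ for }\theta\ge\pi/3.
\]
Then $g$ is constant for $\theta\le\pi/6$. So $\psi=g\phi$ is smooth and satisfies \eqref{eq:bad}, and $q$ is bad.

The elements of $\mathcal Q$ supported in $\{\theta\le\theta_1\}$ for some $\theta_1\in(\pi/6,\pi/3)$ are dense. Given such a $q$, choose a non-zero $b\ge0$ in $C_c^\infty(\theta_1,\pi/3)$. Then
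\[
c_k=\frac{\int q\sin^{2k+1}\theta\,d\theta}{\int b\sin^{2k+1}\theta\,d\theta}\longrightarrow0,
\]
and $q-c_kb$ is bad. This gives (b).

\item \emph{A flat torus.} After rotation and scaling, the lattice is generated by $(0,L)$ and $(2\pi,c)$, so that $x_1$ is defined modulo $2\pi$. Take $\omega=\{\pi<x_1<2\pi\}$. Let $\mathcal Q$ consist of the smooth real functions of $x_1$ with mean zero and support in $[1,2]$.

Suppose that $q$ is bad at $\lambda$. Lift \eqref{eq:bad} to $\R^2$ and take a Fourier coefficient in $x_2$. We find $0\le\kappa\le\sqrt\lambda$ and functions $f\ne0$ and $g$ of $x_1$ such that
\[
f''+\kappa^2f=0,\qquad g''+\kappa^2g=qf,\qquad g=0\text{ in }(-\pi,0)\cup(\pi,2\pi).
\]
Integrating by parts on $(0,\pi)$ shows that the bilinear form $\int_1^2qf\tilde f$ is degenerate on the solutions of the first equation. Its determinant is $|\int_1^2qe^{2\mathrm i\kappa x_1}|^2$ in the basis $e^{\pm\mathrm i\kappa x_1}$ if $\kappa>0$. It is $-(\int_1^2x_1q)^2$ in the basis $1,x_1$ if $\kappa=0$. None of these numbers vanishes when $q$ is the derivative of a sufficiently narrow non-negative bump. This gives (a).

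If $q\in\mathcal Q$ and $\int_1^2qe^{2\mathrm ikx_1}=0$ for some integer $k\ge1$, then $\psi''+k^2\psi=qe^{\mathrm ikx_1}$ has a solution supported in $[1,2]$. So $q$ is bad. Now take any $q\in\mathcal Q$, and a real $b\in C_c^\infty(1,2)$ of integral $1$. We require
\[
q_k=q-b\,(c_0+c_1\cos2kx_1+c_2\sin2kx_1)
\]
to be orthogonal to $1$, $\cos2kx_1$ and $\sin2kx_1$. The matrix of this linear system for $(c_0,c_1,c_2)$ tends to $\operatorname{diag}(1,\frac12,\frac12)$, and its right-hand side decays faster than any power of $k$. So the bad couplings $q_k$ converge to $q$ in $C^\infty$. This gives (b).\qedhere
\end{itemize}
\end{proof}

\end{document}
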